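\documentclass[preprint,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,a4wide,amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks[3]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}

\begin{document}
\begin{frontmatter}
\title{Asymptotic theory of the rescaled range estimator of the Hurst exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limit distribution, the leading bias and the rate of convergence of the classical rescaled range (R/S) regression estimator. The results hold for every Hurst exponent $H\in(0,1)$, in a class that contains fractional Gaussian noise and Gaussian ARFIMA processes. With $n$ observations and block lengths of order $m$, the estimator is asymptotically normal at rate $\sqrt{n/m}$. For fractional Gaussian noise, its bias is positive and of order $m^{-H}$ if $H<2/3$, and negative and of order $m^{2H-2}$ if $H>2/3$. The best rates are $n^{H/(1+2H)}$ and $n^{(2-2H)/(5-4H)}$, respectively, both slower than $n^{2/7}$. A regression over all dyadic block lengths converges only at rate $(\log n)^2$, to a limit that is not normal. We also construct pivotal confidence intervals.
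\end{abstract}
\begin{keyword}
Central limit theorem \sep cusum \sep fractional Brownian motion \sep Hurst exponent \sep long memory \sep rescaled range
\MSC[2020] 60G22 \sep 62M10
\end{keyword}
\end{frontmatter}

\section{Introduction\label{sec:1}}
Fractional Brownian motion (fBm) with Hurst exponent $H\in(0,1)$ is the continuous centered Gaussian process $B=(B_t)_{t\in\R}$ with $B_0=0$ and
\[\E[(B_t-B_s)^2]=|t-s|^{2H}\,,\quad s,t\in\R\,.\]
For a path $x$, write $x^{(m)}_t=m^Hx_{t/m}$. By self-similarity, $B^{(m)}$ is again an fBm. We observe
\begin{align}\label{model}X_j=\mu+\sigma(Z_j-Z_{j-1})\,,\quad j=1,\ldots,n\,,\qquad Z_j=(\psi*B)_j=\sum_{k\in\Z}\psi_kB_{j-k}\,,\end{align}
where $\mu\in\R$, $\sigma>0$ and the real filter $\psi$ are unknown. We assume throughout that
\begin{align}\label{filter}\sum_k(1+|k|)^H|\psi_k|<\infty\,,\qquad\sum_k\psi_k=1\,,\qquad\hat\psi(\lambda)=\sum_k\psi_ke^{-ik\lambda}\ne0~\text{ for all }\lambda\,.\end{align}
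The trivial filter gives fractional Gaussian noise (fGn), and thus also the high-frequency increments of an fBm on $[0,1]$. More generally, \eqref{model} covers all stationary Gaussian sequences with spectral density $f(\lambda)=|1-e^{i\lambda}|^{1-2H}f^*(\lambda)$, where $f^*$ is positive, periodic and twice continuously differentiable.\footnote{Let $f_H$ be the spectral density of fGn and put $\sigma\hat\psi=(f/f_H)^{1/2}$. The function $f_H(\lambda)|1-e^{i\lambda}|^{2H-1}$ is proportional to $|1-e^{i\lambda}|^{1+2H}\sum_k|\lambda+2\pi k|^{-1-2H}$. It is positive and smooth, apart from a term $|\lambda|^{1+2H}$ times a smooth function near zero. Hence $\hat\psi''\in L^p$ for some $p>1$, and the Hausdorff--Young inequality gives $\sum_k|k\psi_k|<\infty$.} These include the stationary and invertible Gaussian ARFIMA processes.

The oldest method for estimating $H$ is due to \cite{hurst}. For $m\ge2$, let $x_j=X_{(i-1)m+j}$, $1\le j\le m$, be the $i$th block of length $m$, with mean $\bar x$. Its \emph{rescaled range} $Q_{m,i}=R_{m,i}/S_{m,i}$ is the range of its cusum process divided by its standard deviation:
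\[R_{m,i}=\max_{0\le k\le m}\sum_{j=1}^k(x_j-\bar x)-\min_{0\le k\le m}\sum_{j=1}^k(x_j-\bar x)\,,\qquad S_{m,i}^2=\frac1m\sum_{j=1}^m(x_j-\bar x)^2\,.\]
We have $1\le Q_{m,i}\le m$ almost surely. As $Q_{m,i}$ does not depend on $\mu$ and $\sigma$, we set $\mu=0$ and $\sigma=1$. Let $\bar Q_n(m)$ be the average of $Q_{m,i}$ over $1\le i\le\lfloor n/m\rfloor$. The \emph{R/S estimator}, which goes back to \cite{mw}, is the slope in a regression of $\log\bar Q_n$ on the logarithm of the block length. For fixed integers $1\le d_1<\ldots<d_L$, $L\ge2$, it has the form
\begin{align}\label{est}\hat H_n=\sum_{l=1}^Lv_l\log\bar Q_n(d_lm)\,,\qquad\sum_lv_l=0\,,\quad\sum_lv_l\log d_l=1\,.\end{align}
For least squares, $v_l$ is a positive multiple of $\log d_l-L^{-1}\sum_k\log d_k$.

The asymptotics of other estimators are well understood. For fGn with unknown $\sigma$ the optimal rate is $\sqrt n$, see \cite{bf}, and under semiparametric assumptions of the above type it is $n^{2/5}$, see \cite{grs}. \cite{bk} analyze detrended fluctuation analysis, a quadratic relative of \eqref{est}. The theory of the rescaled range, in contrast, deals with a single block. Its limit law was found by \cite{feller} for independent data and by \cite{mandelbrot} under long memory, see also \cite{lo} and \cite{benhariz}. This yields the rate $\log n$ for the one-point estimator $\log Q_{n,1}/\log n$. The expectation $\E[Q_{m,1}]$ is known for Gaussian white noise from \cite{al}. The regression estimator, although widely applied, has been assessed by simulation, as in \cite{ttw}. \cite{br} found that it overestimates small and underestimates large exponents, with a crossing near $0.72$. \cite{weron} and \cite{bardet} point to the missing asymptotic theory. This gap is one reason why \cite{bibinger}, in a study of cusum tests for changes in $H$, sets aside an R/S estimate that conflicts with other estimates for sunspot data.

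We provide this theory. With $\beta=\min(H,2-2H)$, our main result, Theorem \ref{thm}, states that
\[\hat H_n=H+\Big(a\sum_lv_ld_l^{-\beta}+o(1)\Big)m^{-\beta}+\sqrt{m/n}\;\zeta_n\,,\]
where $\zeta_n$ has a non-degenerate centered normal limit. In contrast to sums of squared increments, normality persists for $H>3/4$. The change of regime occurs instead in the bias, at $H=2/3$. Below this value, the constant $a$ comes from the behavior of the path near the extremes of the cusum process. Above it, $a$ comes from the denominator $S_{m,i}$. For fGn the two effects have opposite signs, which accounts for the reversal seen in simulations. Theorem \ref{thmall} treats the common practice of regressing over all scales.

The bias depends on the difference between the discrete and the continuous range. For Brownian motion this discretization error is described by \cite{agp}. For the expected maximum of fBm, \cite{bmnz} bound it by a multiple of $m^{-H}\sqrt{\log m}$. \cite{bj} obtain a bound without the logarithm for Pickands constants when $H<1/2$, and they suggest that the exact constant is tied to the shape of fBm around its maximum. \cite{moench} studies this shape for rough fBm by means of total positivity. We need the constant for filtered bridges and all $H$, and prove the required auxiliary result in Section \ref{sec:2}. Its proof combines the coupling of Langevin dynamics used by \cite{fs} with the exponential weights of \cite{ct}. Sections \ref{sec:3}--\ref{sec:5} contain the results on the R/S estimator.

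\section{Discretization of the range of a fractional bridge\label{sec:2}}
We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\sigma(B),\P)$. The letter $K$ denotes constants that depend only on $H$, $\psi$ and fixed objects such as moment orders and cut-off functions. Let $\cH$ be the Cameron--Martin space of $B$, with norm $\|\cdot\|$, and let $I(h)$ be the Gaussian variable with $\E[I(h)B_t]=h(t)$. Under the density $\exp(I(h)-\|h\|^2/2)$, the process $B$ has the law of $B+h$. The functions $\varphi-\varphi(0)$, with $\varphi$ a Schwartz function, form a dense subspace $\cH_0$. Every $h\in C_c^2(\R)$ with $h(0)=0$ belongs to $\cH$, and
\begin{align}\label{cm}\|h\|^2=\text{const}\cdot\int|\lambda|^{2H+1}|\hat h(\lambda)|^2\,d\lambda\le K\int\big(h^2+(h'')^2\big)\,.\end{align}
For a compact interval $J$, let $\cR_J(x)$ be $|J|^{-H}$ times the range over $J$ of the path $x$ minus its linear interpolation between the end points of $J$. This is a seminorm in $x$. We put $\cR=\cR_{[0,1]}(B)$, the range of the bridge $b_t=B_t-tB_1$, and $c_H=\E[\cR]$. To compare a block with this bridge, we generate $Z$ in \eqref{model} from $B^{(m)}$ in place of $B$. The resulting statistics of the first block are denoted by $R_m$, $S_m$ and $Q_m$. The aim of this section is to show that $\E[m^H\cR-R_m]$ converges.

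For a finite set $D\subset\R\setminus\{0\}$, let $C_D$ be the covariance matrix of $(B_t)_{t\in D}$ and $\langle u,v\rangle_D=u^\top C_D^{-1}v$, with norm $\|\cdot\|_D$. Functions are identified with their restrictions to $D$, and products are pointwise. With $u_0=0$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eval}|u_t-u_s|\le|t-s|^H\|u\|_D\,,\quad s,t\in D\cup\{0\}\,.\end{align}
Since $\|h\|_D\le\|h\|$, a smooth dyadic partition of unity, \eqref{cm} and scaling show that
\begin{align}\label{dyadic}\|h\|_D\le K\sum_k\,\max_{i=0,1,2}~\sup_{2^{k-1}\le|t|\le2^{k+1}}|t|^{i-H}|\partial^ih(t)|\,,\quad h\in C^2(\R\setminus\{0\})\,,\end{align}
where the sum runs over those $k\in\Z$ for which $\{2^{k-1}\le|t|\le2^{k+1}\}$ meets $D$. We localize at a scale $r>0$ with the weight
\[w_r(t)=1/\cosh\big(\gamma\log(|t|/r)\big)\,.\]

\begin{lem}\label{lemweight}There is $\gamma>0$, depending only on $H$, such that for all $D$, $r$ and $u,v\in\R^D$,
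\[\big|\langle w_ru,w_r^{-1}v\rangle_D-\langle u,v\rangle_D\big|\le\tfrac13\|u\|_D\|v\|_D\,.\]
\end{lem}
\begin{proof}
By scaling, let $r=1$ and $w=w_1$. For finitely supported $\xi$, put $B(\xi)=\sum_t\xi_tB_t$. We claim that, for small $\gamma$ and with $K$ independent of $\gamma$,
\begin{align}\label{dual}\big|\E[B(w\xi)B(w^{-1}\eta)]-\E[B(\xi)B(\eta)]\big|\le K\gamma\,\|B(\xi)\|_2\|B(\eta)\|_2\,.\end{align}
The even and odd parts of $B$ are independent and $w$ is even, so the two parts can be treated separately. By the harmonizable representation of fBm, the processes $L^\pm(x)=e^{-Hx}(B_{e^x}\pm B_{-e^x})$ are moving averages of white noise. Their kernels are proportional to $e^{-Hx}(1-\cos e^x)$ and $e^{-Hx}\sin e^x$. Both kernels are $O(e^{-\delta|x|})$ with $\delta=\min(H,1-H)$, and their Fourier transforms are $g^\pm(H+i\lambda)$, where
\[g^+(z)=\frac{\pi}{2\Gamma(1+z)\sin(\pi z/2)}\,,\qquad g^-(z)=\frac{\pi}{2\Gamma(1+z)\cos(\pi z/2)}\,.\]
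We drop the sign. By Stirling's formula, $|g(x+iy)|\asymp(1+|y|)^{-x-1/2}$, locally uniformly in $x\in(0,1)$. The spectral density $f(\lambda)=\text{const}\cdot g(H+i\lambda)g(H-i\lambda)$ of $L$ is thus holomorphic for $|\operatorname{Im}\lambda|<\delta$, and $|f(\lambda)|\asymp(1+|\lambda|)^{-2H-1}$ for $|\operatorname{Im}\lambda|\le\delta/2$. Cauchy's estimate yields
\begin{align}\label{cauchy}|f(\lambda\pm i\gamma)-f(\lambda)|\le K\gamma f(\lambda)\,,\quad\lambda\in\R\,,~\gamma\le\delta/4\,.\end{align}
Moreover, $\|L(\xi)\|_2$ is equivalent to the Sobolev norm of order $-H-1/2$ of the measure $\xi$. The function $\theta(x)=\tanh(\gamma x)$ and its first two derivatives are bounded uniformly in $\gamma\le1$. Hence $\|L(\theta\xi)\|_2\le K\|L(\xi)\|_2$.

In logarithmic coordinates,
\[\frac{w(e^x)}{w(e^y)}=\cosh\gamma(y-x)+\theta(x)\sinh\gamma(y-x)\,.\]
Let $\rho$ be the covariance function of $L$, and absorb the factors $e^{Hx}$ in $\xi$ and $\eta$. The difference in \eqref{dual} becomes
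\[\sum_{x,y}\rho(y-x)\big(\cosh\gamma(y-x)-1\big)\xi_x\eta_y+\sum_{x,y}\rho(y-x)\sinh\gamma(y-x)\,(\theta\xi)_x\eta_y\,.\]
By \eqref{cauchy}, the Fourier transforms of both convolution kernels are bounded in modulus by $K\gamma f$. Fourier inversion and the Cauchy--Schwarz inequality give \eqref{dual}.

Choose $\gamma$ with $K\gamma\le1/4$. Then $C_D^{-1/2}wC_Dw^{-1}C_D^{-1/2}$ differs from the identity by at most $1/4$ in operator norm. Its inverse $C_D^{1/2}wC_D^{-1}w^{-1}C_D^{1/2}$ differs from the identity by at most $1/3$, which is the assertion.
\end{proof}

We keep this $\gamma$ fixed. Seen from its minimum over a grid, fBm is conditioned to be non-negative on the grid. For a finite set $A\subset\Z\setminus\{0\}$ and a function $h$, we therefore introduce
\[\P_{A,h}=\P(\,\cdot\mid B+h\ge0\text{ on }A)\,,\qquad\P_A=\P_{A,0}\,.\]
The next lemma shows that moving the constraint at one scale has little effect at distant scales.

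\begin{lem}\label{lemcouple}Let $A\subset D$, $r>0$ and $h,h'\in\R^D$. The laws of $(B_t)_{t\in D}$ under $\P_{A,h}$ and $\P_{A,h'}$ have a coupling $(V,V')$ with
\[\E\big[\|w_r(V-V')\|_D^2\big]\le4\,\|w_r(h-h')\|_D^2\,.\]
\end{lem}
\begin{proof}
For $N>0$, let $p(y)_t=N\min(y_t,0)$ if $t\in A$, and $p(y)_t=0$ otherwise. The equation
\[dV(s)=-\big(C_D^{-1}V(s)+p(V(s)+h)\big)\,ds+\sqrt2\,dW(s)\]
in $\R^D$ has a Lipschitz drift. Its invariant density is proportional to $\exp(-\frac12\|y\|_D^2-\frac N2\sum_{t\in A}\min(y_t+h_t,0)^2)$. Define $V'(s)$ in the same way with $h'$, using the same Brownian motion $W$, and start both processes in their invariant laws. Put $u=V-V'$, $g=h-h'$ and $w=w_r$, and let $|\cdot|$ be the Euclidean norm. Each $p(y)_t$ is a non-decreasing function of $y_t$. Together with Lemma \ref{lemweight}, this gives
\begin{align*}\frac12\frac{d}{ds}|w(u+g)|^2\le-\langle w^2(u+g),u\rangle_D&\le-\tfrac23\|wu\|_D^2+\tfrac43\|wg\|_D\|wu\|_D\\&\le-\tfrac13\|wu\|_D^2+\tfrac43\|wg\|_D^2\,.\end{align*}
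The law of $(V(s),V'(s))$, averaged over $s\in[0,T]$, is thus a coupling of the invariant laws with $\E[\|wu\|_D^2]\le4\|wg\|_D^2+O(1/T)$. Let $T\to\infty$ and then $N\to\infty$. The invariant laws converge to the conditioned laws, the couplings are tight, and the bound passes to weak limits.
\end{proof}

\begin{lem}\label{lembounds}Uniformly in $A$, in $h\ge0$, in $s,t\in\R$ and in $r,x>0$, we have for every $p\ge2$ that
\begin{align}\label{mom}\E_{A,h}\big[|B_t-B_s|^p\big]&\le K|t-s|^{pH}\,,\\
\label{rep}\P_A\big(B_j<x\text{ for some }j\in A\text{ with }r\le|j|\le2r\big)&\le Kxr^{-H}\,.\end{align}
\end{lem}
\begin{proof}
Put $g_r(t)=K_0|t|^H\cosh(\frac\gamma2\log(|t|/r))$. By the laws of the iterated logarithm at zero and infinity and by scaling, we can choose $K_0$ such that $\P(B+g_r\ge0\text{ on }\R\setminus\{0\})\ge1/2$ for all $r$. By \eqref{dyadic}, $\|w_rg_r\|_D\le K$. Lemma \ref{lemcouple} with $h'=h+g_r$ shows that, under $\P_{A,h}$, the vector $(B_t)_{t\in D}$ has the law of
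\begin{align}\label{decomp}V'+u\,,\qquad\text{where }\E\big[\|w_ru\|_D^2\big]\le K\,,\end{align}
and where the law of $V'$ is at most twice the unconditioned law.

Let $|s|\le|t|=r$ and $D=(A\cup\{s,t\})\setminus\{0\}$. If $s=0$, then $|u_t|\le|t|^H\|w_ru\|_D$ by \eqref{eval}. If $|t-s|\le r/2$, then $|1-1/w_r(s)|\le K|t-s|/r$, and \eqref{eval} gives $|u_t-u_s|\le K|t-s|^H\|w_ru\|_D$. This proves \eqref{mom} for $p=2$ in these two cases. The remaining case follows from the first by the triangle inequality. The law of $B_t-B_s$ under $\P_{A,h}$ is log-concave. For such laws, the $L^p$-norm is at most a constant times the $L^2$-norm \citep{borell}, which gives \eqref{mom} for all $p$.

For \eqref{rep}, assume $xr^{-H}\le1$ and take $D=A$. Let $\varphi(t)=x\chi(|t|/r)$, where $0\le\chi\in C_c^\infty(0,\infty)$ equals one on $[1,2]$. By \eqref{dyadic}, $\|\varphi\|_A+\|w_r^{-1}\varphi\|_A\le Kxr^{-H}$. Shifting the Gaussian density yields
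\[\P_A(B\ge\varphi\text{ on }A)=\E_A\big[e^{-\langle\varphi,B\rangle_A-\|\varphi\|_A^2/2}\big]\ge1-\E_A[\langle\varphi,B\rangle_A]-\tfrac12\|\varphi\|_A^2\,.\]
By \eqref{decomp} and Lemma \ref{lemweight}, the last expectation is at most $\sqrt2\|\varphi\|_A+\frac43\|w_r^{-1}\varphi\|_A\,\E[\|w_ru\|_A]\le Kxr^{-H}$.
\end{proof}

\begin{lem}\label{lemlimit}There is a continuous process $\Xi=(\Xi_t)_{t\in\R}$ with the following property. Suppose that every non-zero integer belongs to $A_m$ for large $m$, and that $\|w_1h_m\|_{A_m\cup F}\to0$ for every finite $F\subset\R\setminus\{0\}$. Then the finite-dimensional laws of $B$ under $\P_{A_m,h_m}$ converge to those of $\Xi$. The process $\Xi$ is non-negative on $\Z$ and satisfies \eqref{mom} and \eqref{rep} with $A=\Z\setminus\{0\}$.
\end{lem}
\begin{proof}
By Lemma \ref{lemcouple} and \eqref{eval}, we may assume that $h_m=0$. Fix $F$, let $A\supset A'=\{\pm1,\ldots,\pm T\}$, and put $D=A\cup F$. Let $g(t)=|t|^{H+\gamma/2}\chi(|t|/T)$, where $\chi\ge0$ is smooth, vanishes on $[0,1/2]$ and equals one on $[1,\infty)$. By \eqref{dyadic}, $\|w_1g\|_D\le KT^{-\gamma/2}$. Hence the laws of $(B_t)_{t\in F}$ under $\P_A$ and $\P_{A,g}$ have Wasserstein distance $O(T^{-\gamma/2})$, uniformly in $A$. The same holds for $\P_{A'}$ and $\P_{A',g}$. Finally, $\P_{A,g}$ arises from $\P_{A',g}$ by conditioning on $\{B+g\ge0\text{ on }A\setminus A'\}$. By \eqref{mom}, the complement of this event has probability at most $K\sum_{|j|>T}|j|^{-p\gamma/2}$, which tends to zero for $p>2/\gamma$. The laws of $(B_t)_{t\in F}$ under $\P_{A_m}$ therefore form a Cauchy sequence in the Prokhorov metric, whose limit does not depend on $(A_m)$. The bounds \eqref{mom} and \eqref{rep} pass to the limit, and \eqref{mom} provides a continuous version.
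\end{proof}

For a closed interval $J$ with integer or infinite end points, set
\begin{align}\label{kappa}\Delta_J(x)=\inf_{j\in J\cap\Z}(\psi*x)_j-\inf_{t\in J}x_t\,,\qquad\kappa=\E[\Delta_\R(\Xi)]\,.\end{align}
For fGn, $\kappa=-\E[\inf_t\Xi_t]$ is the mean depth to which an fBm falls below zero when it is conditioned to be non-negative at the integers.

\begin{prop}\label{proprange}The constant $\kappa$ is finite, the sequence $m^H\cR-R_m$ is bounded in every $L^p$, $p<\infty$, and $\E[m^H\cR-R_m]\to2\kappa$. If all $\psi_k\ge0$, then $\kappa>0$.
\end{prop}
\begin{proof}
\emph{Step 1: localization.} Let $0\in J$ and $A=(J\cap\Z)\setminus\{0\}$. Let $U$ have law $\P_A$ if $J$ is bounded, and let $U=\Xi$ if $J=\R$. By \eqref{mom}, \eqref{filter} and Kolmogorov's continuity theorem, all moments of
\[O_j=\sup_{|t-j|\le1}|U_t-U_j|+|(\psi*U)_j-U_j|\]
are bounded uniformly in $j$ and $J$. For $k\ge0$, let $\Omega_k$ be the event that $U_j\le O_j+O_0$ for some $j\in A$ with $2^k\le|j|<2^{k+1}$. Applying \eqref{rep} with $x=2^{kH/2}$, and Markov's inequality with a high moment, we get $\P(\Omega_k)\le K2^{-kH/2}$. Both infima in $\Delta_J(U)$ lie between $\inf_{j\in J\cap\Z}(U_j-O_j)$ and $O_0$, so that
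\[|\Delta_J(U)|\le2O_0+\sum_{k\ge0}\mathbf 1_{\Omega_k}\max_{|j|<2^{k+1}}O_j\,.\]
For every $q$, the $L^q$-norm of the maximum is at most $K2^{k/q}$. By H\"older's inequality, all moments of $\Delta_J(U)$ are bounded uniformly in $J$.

Outside $\bigcup_{k\ge k_0}\Omega_k$, both infima can be restricted to $[-2^{k_0},2^{k_0}]$. By \eqref{mom}, truncating $\psi$ and replacing this interval by a fine finite subset causes a uniformly small error. Hence, for each $\varepsilon>0$, there are $T$ and a continuous function $\Phi$ of finitely many coordinates such that
\begin{align}\label{local}\P\big(|\Delta_J(U)-\Phi(U)|>\varepsilon\big)\le\varepsilon\quad\text{whenever }J\supset[-T,T]\,.\end{align}

\emph{Step 2: fBm.} Fix $u\in(0,1)$ and let $J_m=[0,\lfloor um\rfloor]$. We show that $\Delta_{J_m}(B^{(m)})$ has bounded moments and that
\begin{align}\label{mixing}\E\big[\Delta_{J_m}(B^{(m)})\,\Theta\big]\to\kappa\,\E[\Theta]\quad\text{for all }\Theta\in L^p,~p>1\,.\end{align}
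Let $\tau$ minimize $B^{(m)}$ over $J_m\cap\Z$ and put $U=B^{(m)}_{\tau+\cdot}-B^{(m)}_\tau$. Then $\Delta_{J_m}(B^{(m)})=\Delta_{J_m-\tau}(U)$. Given $\tau=j$, the process $U$ has law $\P_A$ with $A=((J_m-j)\cap\Z)\setminus\{0\}$, by stationarity of increments. Step 1 gives the moment bounds. Almost surely, neither end point minimizes $B$ over $[0,u]$, so $\tau\to\infty$ and $\lfloor um\rfloor-\tau\to\infty$. In view of \eqref{local} and the moment bounds, \eqref{mixing} follows once we show that
\[\E[f(U)\Theta]\to\E[f(\Xi)]\,\E[\Theta]\]
for bounded Lipschitz functions $f$ of finitely many coordinates. By density, it suffices to take $\Theta=\exp(I(h)-\|h\|^2/2)$ with $h\in\cH_0$. Under this density and given $\tau=j$, the process $U$ has the law of $B+h_m$ under $\P_{A,h_m}$, where $h_m(t)=h^{(m)}_{j+t}-h^{(m)}_j$. For $|t|\le4m$ and $i\le2$ we have $|t|^i|\partial^ih_m(t)|\le Km^{H-1}|t|$, uniformly in $j$. So $h_m\to0$ pointwise and, by \eqref{dyadic},
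\[\|w_1h_m\|_{A\cup F}\le K\sum_{k:\,2^k\le2m}(2^k/m)^{1-H}2^{-\gamma|k|}\to0\,.\]
Lemma \ref{lemlimit} thus applies along every sequence $j=j_m$ with $j_m\to\infty$ and $\lfloor um\rfloor-j_m\to\infty$. Dominated convergence gives the claim.

\emph{Step 3: the bridge.} The variables $Y_j=Z_j-B^{(m)}_j$ are centered Gaussian with bounded variance. Put $W_j=b^{(m)}_j+Y_j$, and for $J\subset[0,m]$ let $\Delta^b_J=\min_{j\in J\cap\Z}W_j-\inf_{t\in J}b^{(m)}_t$. For a bounded Lipschitz function $h$, \eqref{filter} and dominated convergence give
\begin{align}\label{smooth}\sup_j\big|(\psi*h^{(m)})_j-h^{(m)}_j\big|\le K\sum_k|\psi_k|\,m^H\min(1,|k|/m)\to0\,.\end{align}
Choose $\chi\in C_c^\infty(\R)$ with $\chi(t)=t$ on $[0,u]$ and $\chi(1)=0$, and let $\tilde B=B-B_1\chi$. Then $\tilde B=b$ on $[0,u]$, and \eqref{smooth} shows that $\Delta^b_{J_m}=\Delta_{J_m}(\tilde B^{(m)})+o(1)|B_1|$.

The variables $N_1=I(\chi)/\|\chi\|$ and $N_2=B_1$ are independent and standard normal. We can write $B=N_1\chi/\|\chi\|+N_2\E[B_\cdot B_1]+B^\perp$, with $B^\perp$ independent of both. Passing to $\tilde B$ replaces $N_1$ by $N_1-\|\chi\|N_2$. The density of the law of $\tilde B$ with respect to that of $B$ is therefore a ratio of two non-degenerate bivariate normal densities, and it belongs to $L^p$ for some $p>1$. By Step 2, $\Delta^b_{J_m}$ has bounded moments and $\E[\Delta^b_{J_m}]\to\kappa$.

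By time reversal, $\Delta^b_{m-J_m}$ has bounded moments as well. For $u=3/4$ the two intervals cover $[0,m]$, so $\Delta^b_{[0,m]}$ has bounded moments. The minimum of $b$ is almost surely negative. It is attained at a unique $t_*\in(0,1)$, because a continuous Gaussian process with non-degenerate increments has almost surely at most one minimizer \citep[Lemma 2.6]{kp}. Since $m^{-H}\max_{0\le j\le m}|Y_j|\to0$ in probability, the minimizer of $(W_j)_{0\le j\le m}$, divided by $m$, converges in probability to $t_*$. Thus $\limsup_m\P(\Delta^b_{[0,m]}\ne\Delta^b_{J_m})\le\P(t_*\ge u)$. Letting $u\uparrow1$, we obtain $\E[\Delta^b_{[0,m]}]\to\kappa$.

\emph{Step 4: the range.} With $\eta_m=Y_m-Y_0$, the cusum process of the block is $W_j-(j/m)\eta_m-Y_0$. The constant $Y_0$ does not affect the range. Comparing the values at the minimizers of $W_j$ and of $W_j-(j/m)\eta_m$, we find that
\[\min_{0\le j\le m}\big(W_j-(j/m)\eta_m\big)=m^H\inf_{[0,1]}b+\Delta^b_{[0,m]}-t_m\eta_m\,,\]
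where $mt_m$ lies between these two minimizers. In particular, $t_m\to t_*$ in probability. By \eqref{smooth}, $\E[\eta_mI(h)]\to0$ for $h\in\cH_0$, so the Gaussian variables $\eta_m$ tend to zero weakly in $L^2$. Hence $\E[t_m\eta_m]=\E[t_*\eta_m]+o(1)\to0$. The same argument for $-B$ handles the maximum. This proves the assertions on $m^H\cR-R_m$.

If $\psi\ge0$, then $\psi*\Xi\ge0$ on $\Z$, and so $\kappa\ge\P(\Xi_{1/2}\le-1)$. Take $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|=1$ and $\varphi(1/2)>0$. The process $B-I(\varphi)\varphi$ is independent of $I(\varphi)$ and agrees with $B$ on $\Z$. Under $\P_A$, the variable $B_{1/2}$ is therefore the sum of an $N(0,\varphi(1/2)^2)$ variable and an independent variable, whose second moment is bounded by \eqref{mom}. So $\P_A(B_{1/2}\le-1)$ is bounded away from zero, and $\kappa>0$.
\end{proof}

\section{An expansion of the expected rescaled range\label{sec:3}}
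The denominator contributes to the bias in two ways. The sample variance underestimates $\varsigma^2=\Var(X_1)$, which increases the ratio. It is also positively correlated with the range, which decreases the ratio. For $H>1/2$ both effects have order $m^{2H-2}$. We use the convexity of the range to show that the first one is larger.

\begin{theo}\label{thmbias}As $m\to\infty$, $\varsigma m^{-H}Q_m\to\cR$ in every $L^p$, $p<\infty$, and
\begin{align}\label{expansion}\log\E[Q_m]=\log(c_H/\varsigma)+H\log m+a\,m^{-\beta}+o(m^{-\beta})\,,\end{align}
where $\beta=\min(H,2-2H)$ and
\begin{align}\label{a}a=-\frac{2\kappa}{c_H}\,\mathbf 1_{\{H\le2/3\}}+\frac{1-\vartheta_H}{2\varsigma^2}\,\mathbf 1_{\{H\ge2/3\}}\,.\end{align}
The constant $\vartheta_H$, defined in \eqref{theta} for $H>1/2$, depends only on $H$ and satisfies $0\le\vartheta_H\le(2/\pi)^{2H-1}<1$.
\end{theo}
\begin{proof}
The autocovariance function $\varrho$ of $X$ is the convolution of a summable sequence with that of fGn. The latter is $O(|k|^{2H-2})$, and it vanishes at non-zero lags if $H=1/2$. By Minkowski's inequality,
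\begin{align}\label{acf}\sum_{|k|<m}|\varrho(k)|\le Km^{\max(2H-1,0)}\,,\qquad\sum_{|k|<m}\varrho(k)^2\le K(\log m+m^{4H-3})\,.\end{align}
The block mean is $\bar X=m^{H-1}B_1+\eta_m/m$. Hence
\begin{align}\label{meanS}\E[S_m^2]=\varsigma^2-m^{2H-2}(1+o(1))\,,\qquad\Var(S_m^2)\le\frac2m\sum_{|k|<m}\varrho(k)^2\,.\end{align}
Put $\epsilon_m=S_m^2/\varsigma^2-1$. All $L^p$-norms of a Gaussian polynomial of degree two are comparable, so $\|\epsilon_m\|_p^2\le K(m^{-1}\log m+m^{4H-4})=o(m^{-\beta})$. In particular, $\P(\epsilon_m<-1/2)$ decays faster than any power of $m$. On this event we use $Q_m\le m$. On its complement we use $|(1+\epsilon_m)^{-1/2}-1+\epsilon_m/2|\le K\epsilon_m^2$. With Proposition \ref{proprange}, we obtain in every $L^p$ that
\begin{align}\label{linear}\varsigma m^{-H}Q_m=\cR-m^{-H}(m^H\cR-R_m)-\tfrac12\cR\,\epsilon_m+o(m^{-\beta})\,.\end{align}
This proves the first assertion. For the second, it remains to evaluate $\Cov(\cR,S_m^2)$.

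The bilinear form $(g,h)\mapsto\Cov(\cR,I(g)I(h))$ on $\cH$ is symmetric and Hilbert--Schmidt, since it describes the second Wiener chaos of $\cR$. Let $(e_i)$ be an orthonormal eigenbasis with eigenvalues $\alpha_i$. By the Cameron--Martin formula and convexity,
\[\alpha_i=\frac{d^2}{dx^2}\Big|_{x=0}\E\big[\cR_{[0,1]}(B+xe_i)\big]\ge0\,.\]
Let $B^{[k]}=\sum_{i\le k}I(e_i)e_i$. We differentiate the density of $(1+x)(I(e_i))_{i\le k}$ in $x$, and then apply the triangle inequality and the conditional Jensen inequality. This gives
\[\sum_{i\le k}\alpha_i=\frac{d}{dx}\Big|_{x=0}\E\big[\cR_{[0,1]}(B+xB^{[k]})\big]\le\E\big[\cR_{[0,1]}(B^{[k]})\big]\le c_H\,.\]
Expanding each $X_j-\bar X$ in the basis $(I(e_i))$, we get
\[\Cov(\cR,S_m^2)=m^{2H-2}\sum_i\alpha_i\,\cE_m(e_i)\,,\qquad\cE_m(h)=m^{1-2H}\sum_{j=1}^m\big(\E[(X_j-\bar X)I(h)]\big)^2\,.\]
The first sum in \eqref{acf} bounds the largest eigenvalue of the covariance matrix of the block. Therefore $\cE_m(h)\le Km^{\max(0,1-2H)}\|h\|^2$. For $H\le1/2$, we conclude that $\Cov(\cR,S_m^2)=O(1/m)$, which is negligible.

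Let $H>1/2$. For $h\in\cH_0$, we have $\E[X_jI(h)]=m^{H-1}(h'(j/m)+o(1))$ uniformly in $j$, and thus
\[\cE_m(h)\to\cE(h)=\int_0^1\big(h'(t)-h(1)\big)^2\,dt\,.\]
The forms $\cE_m$ are uniformly bounded, so $\cE$ extends continuously to $\cH$ and the convergence holds for all $h\in\cH$. By dominated convergence,
\begin{align}\label{theta}c_H^{-1}m^{2-2H}\Cov(\cR,S_m^2)\to\vartheta_H:=c_H^{-1}\sum_i\alpha_i\,\cE(e_i)\,.\end{align}
With \eqref{meanS}, this shows that $\E[\cR\epsilon_m]=-c_H\varsigma^{-2}(1-\vartheta_H+o(1))m^{2H-2}$. Taking expectations in \eqref{linear} and using Proposition \ref{proprange} proves \eqref{expansion} in all cases.

To bound $\vartheta_H$, let $f$ be a step function on $[0,1]$ with $\int f=0$ and $\int f^2=1$. Its primitive $F(t)=\int_0^tf$ vanishes at both end points, so $\int F^2\le\pi^{-2}$ by Wirtinger's inequality. Jensen's inequality for the probability density $|\hat f|^2/(2\pi)$ yields
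\begin{align*}\Var\Big(\int f\,dB\Big)&=\Gamma(2H+1)\sin(\pi H)\int\frac{|\hat f(\lambda)|^2}{2\pi}\,|\lambda|^{1-2H}\,d\lambda\\&\le\Gamma(2H+1)\Big(\int F^2\Big)^{H-1/2}\le(2/\pi)^{2H-1}\,.\end{align*}
In the last step we used $\Gamma(2H+1)\le2^{2H-1}$, which follows from log-convexity. For $h\in\cH_0$, the value $\cE(h)$ is the supremum over such $f$ of $(\int fh')^2=(\E[I(h)\int f\,dB])^2$. Hence $\cE(h)\le(2/\pi)^{2H-1}\|h\|^2$ on $\cH$. As $\sum_i\alpha_i\le c_H$, the bound on $\vartheta_H$ follows.
\end{proof}

Using the divisor $m-1$ in $S_m^2$ changes \eqref{expansion} by $O(1/m)$ and leaves $a$ unchanged.

\section{A central limit theorem for the R/S estimator\label{sec:4}}
Removing the block means also removes the long-range dependence between the blocks. For $i\in\Z$, let $\cV_{m,i}$ be the space of all sums $\sum_jc_jX_j$ over the $i$th block of length $m$ with $\sum_jc_j=0$. Then $Q_{m,i}$ is $\sigma(\cV_{m,i})$-measurable. Let $\cV_{\infty,i}$ be the closed linear span of the bridge of $B$ over $[i-1,i]$. The following variance bound is in the spirit of \cite{arcones}, with a constant that does not depend on the dimension.

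\begin{lem}\label{lemvar}Uniformly in $2\le m\le\infty$, the orthogonal projections $P_i$ onto $\cV_{m,i}$ satisfy $\sum_iP_i\le K\operatorname{Id}$. For finitely many square-integrable, $\sigma(\cV_{m,i})$-measurable variables $G_i$,
\begin{align}\label{var}\Var\Big(\sum_iG_i\Big)\le K\sum_i\Var(G_i)\,.\end{align}
\end{lem}
\begin{proof}
Let $\xi$ be a finitely supported signed measure on $[0,1]$ that annihilates affine functions. After subtraction of an affine function, any $h\in C^2[0,1]$ extends to an element of $\cH$ with norm at most $K\sup|h''|$, by \eqref{cm}. Hence $|\sum_t\xi_th(t)|\le K\|B(\xi)\|_2\sup|h''|$. Now let $\xi$ and $\eta$ be such measures on $[i-1,i]$ and $[j-1,j]$, with $|i-j|\ge2$. Applying this bound in both variables gives
\[\big|\E[B(\xi)B(\eta)]\big|=\frac12\Big|\sum_{s,t}\xi_s\eta_t|s-t|^{2H}\Big|\le K|i-j|^{2H-4}\|B(\xi)\|_2\|B(\eta)\|_2\,.\]
These coefficients are summable, which proves \eqref{var} for $G_i\in\cV_{\infty,i}$. By scaling, it holds for $G_i\in\cV_{m,i}$ when $X$ is fGn. Since $|\hat\psi|$ is bounded from above and away from zero, the variance of any linear combination of the $X_j$ is comparable to that for fGn. So \eqref{var} holds for $G_i\in\cV_{m,i}$ in general.

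By duality, this linear case is equivalent to $\sum_iP_i\le K\operatorname{Id}$. It follows that $\sum_iP_i^{\otimes q}\le\sum_iP_i\otimes\operatorname{Id}^{\otimes(q-1)}\le K\operatorname{Id}$ for every $q\ge1$. The kernel of the $q$th Wiener chaos of $G_i$ lies in $\cV_{m,i}^{\otimes q}$. Thus \eqref{var} holds in every chaos with the same $K$, and we sum over $q$.
\end{proof}

We can now prove the main result.

\begin{theo}\label{thm}Let $H\in(0,1)$, and let $m=m_n\to\infty$ with $n/m\to\infty$. Then
\begin{align}\label{vclt}\sqrt{n/m}\,\Big(\log\bar Q_n(d_lm)-\log\E[Q_{d_lm}]\Big)_{1\le l\le L}\stackrel{d}{\longrightarrow}N(0,\Sigma)\,.\end{align}
The matrix $\Sigma$, given in \eqref{Sigma}, is positive definite and depends only on $H$ and $d_1,\ldots,d_L$. With $a$ from \eqref{a} and a deterministic term $o(1)$, the estimator \eqref{est} satisfies
\begin{align}\label{main}\hat H_n=H+\Big(a\sum_lv_ld_l^{-\beta}+o(1)\Big)m^{-\beta}+\sqrt{m/n}\;\zeta_n\,,\qquad\zeta_n\stackrel{d}{\longrightarrow}N(0,v^\top\Sigma v)\,.\end{align}
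\end{theo}
\begin{proof}
Let $d$ be the least common multiple of the $d_l$, and put $M=dm$ and $N=\lfloor n/M\rfloor$. We generate the whole sequence $X$ from $B^{(M)}$, so that the $i$th block of length $M$ corresponds to $[i-1,i]$. Define
\[G^l_{m,i}=\frac{d_l}{d}\sum_j\Big(\frac{Q_{d_lm,j}}{\E[Q_{d_lm}]}-1\Big)\,,\qquad G^l_i=\frac{d_l}{d}\sum_j\Big(\frac{\cR_{[(j-1)d_l/d,\,jd_l/d]}(B)}{c_H}-1\Big)\,,\]
where both sums run over $(i-1)d/d_l<j\le id/d_l$. These variables are centered, jointly stationary in $i$, and measurable with respect to $\cV_{M,i}$ and $\cV_{\infty,i}$, respectively. By Theorem \ref{thmbias} and scaling, $G^l_{m,i}\to G^l_i$ in $L^2$. The number of blocks left over at the end of the sample is bounded, so
\[\bar Q_n(d_lm)/\E[Q_{d_lm}]-1=N^{-1}\sum_{i=1}^NG^l_{m,i}+O_\P(1/N)\,.\]

\emph{Approximation by polynomials.} The variable $G_1^l$ is centered and even in $B$, so its chaos expansion starts at order two. By polarization, it can be approximated in $L^2$ by finite linear combinations of Wick powers ${:}u_1^q{:}$, where $q\ge2$ and $u_1$ is a finite linear combination of values $b_t$. Let $u_{m,1}\in\cV_{M,1}$ be obtained by replacing $b_t$ with $M^{-H}$ times the cusum process of the first block at $\lfloor Mt\rfloor$. Then $u_{m,1}\to u_1$ in $L^2$. Denote the shifts to the $i$th block by $u_i$ and $u_{m,i}$. If the approximation error for $G_1^l$ is $\varepsilon$, the corresponding error for $G_{m,1}^l$ is at most $\varepsilon+o(1)$. By \eqref{var}, the error in $N^{-1/2}\sum_iG^l_{m,i}$ is then at most $K\varepsilon+o(1)$. It therefore suffices to prove joint asymptotic normality of finitely many sums
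\begin{align}\label{wick}N^{-1/2}\sum_{i=1}^N{:}u_{m,i}^q{:}\,,\qquad q\ge2\,,\end{align}
with the same limiting covariances as for $u_i$ in place of $u_{m,i}$.

\emph{Covariances.} For two such families $u$ and $u'$, let $\rho_m(k)=\E[u_{m,1}u'_{m,1+k}]$ and $\rho(k)=\E[u_1u'_{1+k}]$. By stationarity,
\[\rho_m(k)-\rho(k)=\E[(u_{m,1}-u_1)u'_{m,1+k}]+\E[u_{1-k}(u'_{m,1}-u'_1)]\,.\]
The bound $\sum_iP_i\le K\operatorname{Id}$ shows that $\rho\in\ell^2(\Z)$ and that $\rho_m\to\rho$ in $\ell^2(\Z)$. Hence $\rho_m^q\to\rho^q$ in $\ell^1(\Z)$. The covariance of two sums \eqref{wick} of order $q$ thus tends to $q!\sum_k\rho(k)^q$, and sums of different orders are uncorrelated.

\emph{Normality.} By \cite{np} and \cite{pt}, a vector of multiple Wiener integrals of fixed orders is asymptotically normal if its covariance matrix converges and, for each kernel of order $q$, the contractions of orders $1\le p<q$ tend to zero. Let $T_p$ be the $N\times N$ matrix with entries $(\E[u_{m,i}u_{m,j}])^p$. Its operator norm is bounded by \eqref{var}. The squared norm of the $p$th contraction of the kernel of \eqref{wick} is
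\[N^{-2}\operatorname{tr}\big((T_pT_{q-p})^2\big)\le K/N\to0\,.\]
With the delta method and $n/m\sim dN$, we obtain \eqref{vclt}, where
\begin{align}\label{Sigma}\Sigma_{ll'}=\lim_{N\to\infty}\frac dN\Cov\Big(\sum_{i=1}^NG_i^l,\sum_{i=1}^NG_i^{l'}\Big)\,.\end{align}
This limit exists for the approximating polynomials, and hence for the $G_i^l$ by \eqref{var}. Combining \eqref{vclt} with \eqref{expansion} gives \eqref{main}.

\emph{Non-degeneracy.} Suppose that $y^\top\Sigma y=0$, and put $G_i=\sum_ly_lG_i^l$. Let $h\in C_c^\infty(0,1)$, let $h_i$ be its translate to $(i-1,i)$, and set $\Theta_i=\exp(I(h_i)-\|h\|^2/2)$. Adding $h_i$ to the path does not change $G_j$ for $j\ne i$. Therefore
\[\Cov\Big(\sum_{i=1}^NG_i,\sum_{i=1}^N\Theta_i\Big)=N\,\E[G_1(B+h)]\,.\]
Two integrations by parts in the Fourier representation \eqref{cm} give $\langle h_i,h_j\rangle=O(|i-j|^{-2})$. Hence $\Var(\sum_i\Theta_i)=\sum_{i,j}(e^{\langle h_i,h_j\rangle}-1)=O(N)$. Since $\Var(\sum_iG_i)=o(N)$, we must have $\E[G_1(B+h)]=0$ for all such $h$.

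For $0\le k<d$, let $\varphi_k\ge0$ be smooth with maximum one and with support in $(k/d,(k+1)/d)$. Take $h=x\varphi_0$, and then $h=x(\varphi_0+\varphi_k)$ for $1\le k<d$. The two bumps lie in different intervals of length $d_l/d$ exactly when $d_l\le k$. Dividing by $x$ and letting $x\to\infty$, we obtain
\[\sum_ly_ld_l^{1-H}=0\,,\qquad\sum_ly_ld_l^{1-H}\big(1+\mathbf 1_{\{d_l\le k\}}\big)=0\,.\]
The choices $k=d_1,\ldots,d_{L-1}$ give $y=0$.
\end{proof}

The theorem determines the direction of the bias and the best block length.

\begin{cor}\label{corrate}Let $v$ be the least squares weights, $m\to\infty$ and $n/m\to\infty$. The bias term in \eqref{main} is eventually negative if $H>2/3$. It is eventually positive if $H<2/3$ and $\psi\ge0$, in particular for fGn. In these cases, and whenever $a\ne0$, the sequence
\[n^{\beta/(1+2\beta)}(\hat H_n-H)\]
does not tend to zero in probability, and it is tight if and only if $m\asymp n^{1/(1+2\beta)}$. For $m\sim c\,n^{1/(1+2\beta)}$, it converges in law to $N\big(a\,c^{-\beta}\sum_lv_ld_l^{-\beta},\,c\,v^\top\Sigma v\big)$.
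\end{cor}
\begin{proof}
The weights sum to zero and are strictly increasing in $l$, while $d_l^{-\beta}$ is strictly decreasing. So $\sum_lv_ld_l^{-\beta}<0$, and the signs follow from \eqref{a} and Proposition \ref{proprange}. If $a\ne0$, then by \eqref{main} the ratio $(\hat H_n-H)/(m^{-\beta}+\sqrt{m/n})$ is tight, and none of its limit laws has an atom at zero. The denominator is at least $n^{-\beta/(1+2\beta)}$, and it has this order exactly when $m\asymp n^{1/(1+2\beta)}$. The limit law is read off from \eqref{main}.
\end{proof}

The exponent $\beta/(1+2\beta)$ equals $H/(1+2H)$ for $H\le2/3$ and $(2-2H)/(5-4H)$ for $H\ge2/3$. Its maximum is $2/7$.

Confidence intervals can be constructed without knowing $a$ or $\Sigma$. Let $L\ge3$. For $x>0$, let $v(x)$ be the vector of smallest Euclidean norm that satisfies the constraints in \eqref{est} and $\sum_lv_ld_l^{-x}=0$. Since $t\mapsto e^{-xt}$ is strictly convex, these three constraints are linearly independent, and $v(x)$ is continuous in $x$. Put $\hat\beta=\min(\hat H_n,2-2\hat H_n)$ if this is positive, and $\hat\beta=1$ otherwise. Fix an integer $\nu\ge2$ and form $\nu$ consecutive subsamples of length $M\lfloor n/(\nu M)\rfloor$. On each of them, compute \eqref{est} with the weights $v(\hat\beta)$. Let $\bar H_n$ and $s_n^2$ be the mean and the unbiased sample variance of these $\nu$ estimates.

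\begin{cor}\label{corci}If $m=o(n)$ and $n^{1/(1+2\beta)}=O(m)$, then $\sqrt\nu\,(\bar H_n-H)/s_n$ converges in law to Student's distribution with $\nu-1$ degrees of freedom.
\end{cor}
\begin{proof}
In the proof of Theorem \ref{thm}, split each sum \eqref{wick} according to the subsamples. As $\rho_m^q$ converges in $\ell^1(\Z)$, the covariances between different subsamples tend to zero. So \eqref{vclt} holds jointly for the subsamples, with independent limits. By \eqref{main}, $v(\hat\beta)\to v(\beta)$ in probability. By \eqref{expansion}, the bias term of each subsample estimate is therefore $o_\P(m^{-\beta})=o_\P(\sqrt{m/n})$. The normalized errors thus converge to independent $N(0,v(\beta)^\top\Sigma v(\beta))$ variables, and this variance is positive.
\end{proof}

The condition on $m$ includes the optimal order from Corollary \ref{corrate}.

\section{Regression over all scales\label{sec:5}}
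In applications, the block lengths often run from a small constant up to a fixed fraction of the sample. Let $n=2^{N}$, and fix integers $j_0\ge1$ and $k_0\ge0$. Let $\tilde H_n$ be the least squares slope of $\log\bar Q_n(2^j)$ against $j\log2$ for $j_0\le j\le N-k_0$. Define
\[\delta_j=\log\frac{\varsigma\,\E[Q_{2^j}]}{c_H2^{jH}}\,,\qquad\Lambda_k=\log\Big(\frac1{c_H2^k}\sum_{i=1}^{2^k}\cR_{[(i-1)2^{-k},\,i2^{-k}]}(B)\Big)\,.\]

\begin{theo}\label{thmall}For every $H\in(0,1)$, as $N\to\infty$,
\[(\log n)^2\,(\tilde H_n-H)\stackrel{d}{\longrightarrow}6\log2\,\Big(\sum_{k\ge k_0}\Lambda_k-\sum_{j\ge j_0}\delta_j\Big)\,.\]
Both series converge absolutely, the first one almost surely. The limit is neither constant nor normal.
\end{theo}
\begin{proof}
Generate $X$ from $B^{(n)}$ and put $\Lambda_{n,k}=\log(\bar Q_n(2^{N-k})/\E[Q_{2^{N-k}}])$. There are $L=N-k_0-j_0+1$ scales. With their mean index $\bar\jmath$, we have
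\[\tilde H_n-H=\sum_{j=j_0}^{N-k_0}v_{n,j}\,(\delta_j+\Lambda_{n,N-j})\,,\qquad v_{n,j}=\frac{12(j-\bar\jmath)}{L(L^2-1)\log2}\,.\]
The numbers $(\log n)^2v_{n,j}$ are uniformly bounded. They tend to $-6\log2$ for fixed $j$, and to $6\log2$ for fixed $N-j$. By Theorem \ref{thmbias}, $\delta_j=O(2^{-j\beta})$, and $\Lambda_{n,k}\to\Lambda_k$ in probability for fixed $k$. By \eqref{var}, the variables $e^{\Lambda_{n,k}}$ and $e^{\Lambda_k}$ have mean one and variance at most $K2^{-k}$. Chebyshev's inequality gives
\begin{align}\label{cheb}\P\big(|e^{\Lambda_{n,k}}-1|>2^{-k/4}\big)+\P\big(|e^{\Lambda_k}-1|>2^{-k/4}\big)\le K2^{-k/2}\,.\end{align}
So $\sum_k|\Lambda_k|<\infty$ almost surely, and the tails of $\sum_k|\Lambda_{n,k}|$ are small in probability, uniformly in $n$. This proves the convergence.

Suppose that $\Lambda=\sum_{k\ge k_0}\Lambda_k$ is almost surely equal to a constant. By the Cameron--Martin theorem, $\Lambda(B+xh)$ equals the same constant almost surely, for every $x$ and every $h\in\cH$. Take $0\ne h\in C_c^\infty(0,2^{-k_0})$, so that $\Lambda_{k_0}(B+xh)\to\infty$ as $x\to\infty$. By \eqref{cheb}, there is a summable sequence $(y_k)$ with $\sum_{k>k_0}\P(\Lambda_k\le y_k)\le1/2$. Each set $\{\Lambda_k\le y_k\}$ is convex and symmetric. By the inequality of \cite{anderson}, a shift does not increase its Gaussian measure. Hence, for every $x$, we have $\sum_{k>k_0}\Lambda_k(B+xh)\ge\sum_{k>k_0}y_k$ with probability at least $1/2$. Letting $x\to\infty$ gives a contradiction.

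Finally, Lemma \ref{lemvar}, scaling and the Cauchy--Schwarz inequality show that $e^{\Lambda_k(h)}\le K2^{-k/2}\|h\|$ for $h\in\cH$. Gaussian concentration for the seminorm $e^{\Lambda_k}$ yields
\[\P\big(e^{\Lambda_k}>1+x2^{-k/4}\big)\le\exp(-x^22^{k/2}/K)\,.\]
For $x\ge2$ we have $\sum_{k\ge0}\log(1+x2^{-k/4})\le K(\log x)^2$, and so $\P(\Lambda>K(\log x)^2)\le Ke^{-x^2/K}$. This tail is lighter than that of any non-degenerate normal law.
\end{proof}

Thus the shortest blocks determine the bias of $\tilde H_n$, and the longest blocks determine its fluctuations. A deterministic correction of the values $\log\bar Q_n(2^j)$, such as one based on their expectations under white noise, does not change these fluctuations. It therefore cannot improve the rate.

\section{Discussion and data example\label{sec:6}}
For Gaussian white noise, Theorem \ref{thmbias} can be compared with the exact formula of \cite{al},
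\[\E[Q_m]=\frac{\Gamma((m-1)/2)}{\sqrt\pi\,\Gamma(m/2)}\sum_{k=1}^{m-1}\sqrt{\frac{m-k}{k}}=\sqrt{\frac{\pi m}2}+\sqrt{\frac2\pi}\,\zeta(1/2)+o(1)\,,\]
where $\zeta$ is the Riemann zeta function. It identifies $\kappa=-\zeta(1/2)/\sqrt{2\pi}\approx0.583$, in agreement with \cite{agp}, and gives $a\approx-0.930$. With block lengths $m$ and $2m$, the leading bias of $\hat H_n$ is about $0.39/\sqrt m$, which is still $0.04$ at $m=100$. For fGn with $H=0.2$, $0.5$ and $0.85$, the best rates in Corollary \ref{corrate} are $n^{1/7}$, $n^{1/4}$ and $n^{3/16}$, compared with the optimal rate $\sqrt n$. Near $H=2/3$, the two bias terms in \eqref{linear} have almost the same order. The crossing point at moderate block lengths may therefore differ from its limit $2/3$.

For daily sunspot numbers, \cite{bibinger} reports the value $0.469$ from two estimators based on increments, and about $0.32$ from an R/S estimate. For fGn with $H=0.469$, the leading bias of the least squares estimator \eqref{est} is positive. This bias has the wrong sign to explain the discrepancy, which agrees with the rejection of a single fBm model in that paper. The comparison is only qualitative, since our results are asymptotic and the block lengths behind that estimate are not reported.

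Some questions remain open. We have no closed form for $\kappa$, $\vartheta_H$ or $\Sigma$ at general $H$. We have not determined the sign of $a$ at $H=2/3$, nor for $H<2/3$ when the filter has negative coefficients. If $a$ vanishes in one of these cases, Theorem \ref{thm} still holds, but it no longer identifies the best rate. The proofs rely on Gaussianity.

\end{document}
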